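# Lowering the Harmonic Constant of a Convex Program Can Require Exponentially Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point methods for harmonically convex programming have iteration bounds that are polynomial in the number of constraints and in the harmonic constant, and that do not involve the number of variables. We ask whether the constant can be lowered by writing the feasible set as a projection of another bounded, strictly feasible, harmonically convex program, with any number of variables. We show that, for fixed $1\le k<K$ and $\epsilon>0$ and all large $n$, there is a convex body in $\mathcal R^n$, defined by one $K$-harmonically convex constraint, whose approximation within the factor $K/k-\epsilon$ requires $e^{\Omega(n)}$ constraints with harmonic constant $k$. For the same body, one such constraint attains the factor $K/k+\epsilon$. The body is constructed at random. We also give a convex quartic inequality in three variables whose solution set has no exact formulation of this kind, whatever the harmonic constant.

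**Key Words:** Convex programming, harmonic convexity, extended formulations, lower bounds.

## 1 Introduction

This paper is about the different ways of describing the feasible set of the convex program

$$\begin{array}{lll}\text{(CP)}&\min&f(x)\\&\text{s.t.}&g_i(x)\le0,\quad i=1,2,\cdots,m\\&&x\in\mathcal R^n.\end{array}$$

A convex function is $k$-harmonically convex if its Hessian at any point is at most $k$ times its Hessian at any other point. Linear functions have $k=0$, and convex quadratic functions have $k=1$.

Mehrotra and Sun (Ref. 1) used this condition in 1990 to analyze a path following method, and Zhang (Ref. 2) named and characterized it. Sturm and Zhang (Ref. 3) gave a potential reduction method that needs $\mathcal O(k(m+k))$ iterations per digit of accuracy. More recently, Doikov and Nesterov (Ref. 4) obtained linear rates governed by the worst condition number of the individual functions.

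The harmonic constant belongs to the description of a set and not to the set itself. Sturm and Zhang observe that a constraint can sometimes be made harmonically convex by a logarithmic transformation. They also note that the condition fails for $x^4$. Additional variables remove this failure, because $\sum_jx_j^4\le1$ is a projection of $n+1$ quadratic inequalities. Since variables do not enter the iteration bound, it is natural to ask whether a large value of $k$ can always be exchanged for a moderate increase of $m$.

One such exchange is known. Ben-Tal and Nemirovski (Ref. 5) approximated an ellipsoid within the factor $1+\epsilon$ by a projection of $\mathcal O(n\log(1/\epsilon))$ linear inequalities. Thus the step from $k=1$ to $k=0$ is cheap.

We prove that, in the worst case, no step between two constants $K>k\ge1$ is cheap. There are bodies defined by one $K$-harmonically convex constraint for which subexponentially many $k$-harmonically convex constraints do essentially no better than a single one, and the best approximation factor is $K/k$ up to an arbitrarily small error. We also show that the convex quartic inequality $\operatorname{tr}U^4\le1$, for symmetric $2\times2$ matrices $U$, has no exact harmonically convex formulation. Throughout, formulations are bounded and strictly feasible, as in Ref. 3.

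Lower bounds for formulations with additional variables go back to Yannakakis (Ref. 6). The results closest to ours show that some sets have no small linear or semidefinite formulation because such formulations have few parameters. See Rothvoß (Ref. 7), Briët, Dadush and Pokutta (Ref. 8) and, for approximation of convex bodies, Litvak, Rudelson and Tomczak-Jaegermann (Ref. 9). For explicit combinatorial problems, Lee, Raghavendra and Steurer (Ref. 10) proved superpolynomial semidefinite lower bounds, and exponential ones have recently appeared (Refs. 11-12). Ref. 12 also treats second-order cones, whose dimensions count towards the size. Fawzi (Ref. 13) and Saunderson (Ref. 14) allow cones of any dimension. Their obstructions concern exact formulations of sets with a rich facial structure.

These results do not answer our question. A harmonically convex function has infinitely many parameters, the number of variables is unrestricted, and our bodies are smooth and strictly convex. The main new step is a quantization lemma with a sharp constant. It lets us replace each nonlinear constraint by a limited number of quadratic models, independently of the number of variables. We combine it with two known ideas: replacing a formulation by low-degree polynomials, as in Ref. 10, and the dense model method of Green and Tao, in the form given in Refs. 15-16.

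Section 2 contains the definitions and two basic lemmas. In Section 3 we show that a small formulation containing one random set cannot stay away from a second one. The lower bound is derived in Section 4. Convex polynomials are discussed in Section 5, and Section 6 lists some remaining questions.

## 2 Preliminaries

We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\|\cdot\|$ for the Euclidean norm and its operator norm. From now on $k\ge1$.

**Definition 2.1** A twice continuously differentiable convex function $g$ is *$k$-harmonically convex* on a convex set $Q$ if $\nabla^2g(z)\preceq k\nabla^2g(z')$ for all $z,z'\in Q$.

**Definition 2.2** A *$k$-harmonic formulation of size $m$* consists of a set
$$Q=\{z\in\mathcal R^N\mid g_i(z)\le0,\ i=1,\cdots,m\}$$
and an affine map $\pi(z)=Pz+p$ into $\mathcal R^n$. The functions $g_i$ are convex and twice continuously differentiable on $\mathcal R^N$, and $k$-harmonically convex on $Q$. The set $Q$ is bounded, and some point satisfies all the inequalities strictly.

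There is no restriction on $N$, and the $g_i$ need not be computable.

**Definition 2.3** Let $C$ be a convex body with the origin in its interior. A formulation *approximates $C$ within the factor $\alpha$* if $C\subseteq\pi(Q)\subseteq\alpha C$. It is *exact* if $\pi(Q)=C$.

As in Remark 3.4 of Ref. 3, we evaluate the Hessians at a single point.

**Lemma 2.1. Normalization.** After translating $Q$ and multiplying each $g_i$ by a positive number, we may assume that $0\in Q$, that $g_i(0)\le-1/(8km)$, and that the following holds. Put $H_i:=\nabla^2g_i(0)$ and $\|z\|_i:=\|H_i^{1/2}z\|$. For $c\in Q$ define the affine function
$$\Lambda_{i,c}(z,t):=g_i(c)+\nabla g_i(c)^{\mathrm T}(z-c)+\frac1{2k}\left(t-2c^{\mathrm T}H_iz+\|c\|_i^2\right).$$
Then, for all $c,z\in Q$,
$$0\le g_i(z)-\Lambda_{i,c}(z,\|z\|_i^2)\le\frac{k^2-1}{2k}\|z-c\|_i^2,\tag{1}$$
$$\|z-c\|_i\le1,\qquad-k\le\Lambda_{i,c}(z,\|z\|_i^2)\le0.\tag{2}$$

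**Proof.** Scale $g_i$ so that its minimum over $Q$ is $-1/(8k)$. Choose a minimizer for each $i$ and move the origin to their average. Convexity gives $g_i(0)\le-1/(8km)$.

On $Q$ we have $H_i/k\preceq\nabla^2g_i\preceq kH_i$, so (1) is Taylor's formula. Expanding around the midpoint of $c$ and $z$ gives
$$0\ge g_i(c)+g_i(z)\ge-\frac1{4k}+\frac1{4k}\|z-c\|_i^2.$$
This proves the first part of (2). The second follows from (1), since $1/(8k)+k/2\le k$. □

We also need some notation for the discrete cube $\Omega:=\{-1/\sqrt n,1/\sqrt n\}^n$, whose elements are unit vectors. The uniform measure on $\Omega$ is denoted by $\Pr$, and the average over a set $X$ by $\mathrm E_X$. The functions $\chi_S(x):=\prod_{j\in S}\operatorname{sign}x_j$ form an orthonormal basis. Those with $|S|\le d$ span the polynomials of degree at most $d$.

Fix $0<\rho<1$. A *noisy copy* $x$ of $y\in\Omega$ is obtained by reversing each sign independently with probability $(1-\rho)/2$. The operator $Tu(y):=\mathrm E[u(x)\mid y]$ satisfies $T\chi_S=\rho^{|S|}\chi_S$. If $y$ has distribution $\mu$, we write $\mu T$ for the distribution of $x$. Finally,
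$$\operatorname{Ent}(\mu):=\sum_y\mu(y)\log(2^n\mu(y))\ge0.$$

**Lemma 2.2. Entropy Contraction.** Every distribution $\mu$ on $\Omega$ satisfies $\operatorname{Ent}(\mu T)\le\rho^2\operatorname{Ent}(\mu)$.

**Proof.** See Ahlswede and Gács (Ref. 17). It also follows by differentiating the hypercontractive inequality $\|Tf\|_q\le\|f\|_{1+\rho^2(q-1)}$ at $q=1$. □

## 3 Formulations Containing a Random Set

This section is devoted to the following theorem.

**Theorem 3.1** Let $k\ge1$, $0<\rho<1/k$, $0<\theta<1$ and $R\ge1$. There is a $\gamma>0$ such that, for all large $n$, there are disjoint nonempty sets $X,Y\subseteq\Omega$ with the following properties.

(i) $|v^{\mathrm T}v'|\le\theta$ for all distinct $v,v'\in X\cup Y$.

(ii) Suppose that a $k$-harmonic formulation of size $m\le e^{\gamma n}$ satisfies $X\subseteq\pi(Q)\subseteq\{x\mid\|x\|\le R\}$. Then $\pi(Q)$ contains a point within distance $1/n$ of $\rho y$, for some $y\in Y$.

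For $\theta<\rho$ the point $\rho y$ lies outside the convex hull of $X$, so convexity alone cannot give (ii). We will lift the points of $X$ to $Q$ and form a combination with signed weights.

To see how its feasibility is checked, suppose first that the weights are a probability distribution, with mean $w$ and variance $V$ in the seminorm $\|\cdot\|_i$. The average of the lower model at $c$ is then $\Lambda_{i,c}(w,\|w\|_i^2+V)\le0$. By (1), this one linear inequality implies $g_i(w)\le0$ as soon as
$$(k^2-1)\|w-c\|_i^2\le V.$$
We show that few centers $c$ are needed, and that a limited number of linear inequalities survive the passage to signed weights.

Three lemmas precede the proof of Theorem 3.1. Let
$$\Gamma:=\{(u,t)\in\mathcal R^N\times\mathcal R\mid\|u\|^2\le t\le1\}.$$
None of the estimates below depends on $N$.

**Lemma 3.1. Few Centers Suffice.** Let $0<b<\rho^{-2}-1$. There is an $a\ge1$, depending only on $\rho$ and $b$, with the following property. Let $(u,t):\Omega\to\Gamma$ and $0<\sigma\le1/2$, and put $w:=Tu$ and $V:=Tt-\|w\|^2$. Then there is a set $Z$ of at most $\sigma^{-a}$ vectors of norm at most one such that
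$$\Pr\left\{y\ \middle|\ b\|w(y)-c\|^2\le V(y)+\sigma\text{ for some }c\in Z\right\}\ge1-\sigma.$$

**Proof.** It suffices to show that every $B\subseteq\Omega$ with $\Pr(B)\ge\sigma$ has a subset of measure at least $\sigma^a$ on which a single $c$ works. We then remove such subsets one at a time.

Since $0\le V\le1$, there are a number $v\ge0$ and a set $B'\subseteq B$ such that $v\le V\le v+\sigma$ on $B'$ and $\Pr(B')\ge\sigma^2/2\ge\sigma^3$. Fix $\tau\in(\rho,1)$ with $b':=\tau^{-2}-1>b$. Among the distributions supported in $B'$, let $\mu$ minimize
$$\tau^2\operatorname{Ent}(\mu)-\operatorname{Ent}(\mu T).$$
Comparison with the uniform distribution on $B'$, together with Lemma 2.2, gives
$$(\tau^2-\rho^2)\operatorname{Ent}(\mu)\le3\tau^2\log(1/\sigma).\tag{3}$$

Let $y$ have distribution $\mu$ and let $x$ be its noisy copy. If $\mathrm E\varphi(y)=0$, then $(1+s\varphi)\mu$ is an admissible distribution for small $|s|$. The second derivative of the objective at $s=0$ is nonnegative, which means that
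$$\mathrm E\left(\mathrm E[\varphi(y)\mid x]\right)^2\le\tau^2\,\mathrm E\varphi(y)^2.\tag{4}$$
This relation between second derivatives of entropy and maximal correlation is known; see Ref. 18.

Put $c:=\mathrm Ew(y)$ and $W:=\mathrm E\|w(y)-c\|^2$. Note that $\|c\|\le1$. Applying (4) to the coordinates of $w-c$ and using the Cauchy-Schwarz inequality, we obtain
$$W=\mathrm E\left[(w(y)-c)^{\mathrm T}(u(x)-c)\right]\le\tau\sqrt W\left(\mathrm E\|u(x)-c\|^2\right)^{1/2}.$$
Since $\|u\|^2\le t$, we have $\mathrm E\|u(x)-c\|^2\le W+\mathrm EV(y)$. Hence $b'W\le v+\sigma$.

By Markov's inequality, the set
$$B'':=\{y\in B'\mid b\|w(y)-c\|^2\le v+\sigma\}$$
has $\mu(B'')\ge1-b/b'$. The center $c$ works on $B''$. The log-sum inequality gives
$$\operatorname{Ent}(\mu)\ge\mu(B'')\log(1/\Pr(B''))-\log2.$$
With (3), this yields $\Pr(B'')\ge\sigma^a$ for
$$a:=\frac{1+3\tau^2/(\tau^2-\rho^2)}{1-b/b'}.$$
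□

Next we choose $X$ and $Y$. For a constant $\beta\in(0,1/4)$, let $d:=\lceil\beta n\rceil$, and let $D$ be the dimension of the space of polynomials of degree at most $2d$ on $\Omega$. Put
$$\Delta:=\rho^d,\qquad\delta:=\Delta/(64D),\qquad L:=\lceil1/\Delta\rceil.$$
A *threshold set* is a set $\{x\in\Omega\mid q(x)>0\}$, where $q$ has degree at most $2d$. Since $\Omega$ is finite, the complement of a threshold set is again a threshold set.

**Lemma 3.2. Choice of the Sets.** If $\beta$ is small enough in terms of $\rho$ and $\theta$, then for all large $n$ there are disjoint sets $X,Y\subseteq\Omega$ that satisfy Theorem 3.1(i) and
$$\left|\frac{|B\cap X|}{|X|}-\Pr(B)\right|\le\delta,\qquad\left|\frac{|B\cap Y|}{|Y|}-\Pr(B)\right|\le\delta\tag{5}$$
for every intersection $B$ of at most $L$ threshold sets.

**Proof.** Let each of $X$ and $Y$ consist of $M:=\lceil nDL/\delta^2\rceil$ independent uniform points. By the standard count of linear dichotomies (Ref. 19), there are at most $2^{(n+1)D}$ threshold sets. Hoeffding's inequality shows that (5) fails with probability at most
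$$4\cdot2^{(n+1)DL}e^{-2nDL},$$
which tends to zero.

We have $\log M\le3\log D+3d\log(1/\rho)+\mathcal O(\log n)$ and $D\le(en/2d)^{2d}$. For small $\beta$ and large $n$, therefore, $M\le e^{\theta^2n/8}$. A given pair of sampled points violates (i) with probability at most $2e^{-\theta^2n/2}$, and there are fewer than $2M^2$ pairs. Hence (i) also holds with probability tending to one, and it makes the sampled points distinct. □

For a scalar or vector valued function $F$ on $X$, define the polynomial
$$AF(y):=\sum_{|S|\le d}\rho^{|S|}\,\mathrm E_X[F\chi_S]\,\chi_S(y),\qquad y\in\Omega.$$
This is the signed combination mentioned above. The next lemma shows that $A$ behaves much like $T$. Part (b) uses the separation argument of Refs. 15-16.

**Lemma 3.3. Dense Model.** For large $n$ the following statements hold.

(a) $|A1(y)-1|\le\Delta$ and $\|A\,\mathrm{id}(y)-\rho y\|\le\Delta$ for all $y\in\Omega$, where $\mathrm{id}(x)=x$.

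(b) For every $F:X\to\Gamma$ there is an $\tilde F:\Omega\to\Gamma$ with $\mathrm E_\Omega\|AF-T\tilde F\|^2\le4\Delta^2$.

**Proof.** By (5), $|\mathrm E_X\chi_S|\le2\delta$ for $1\le|S|\le2d$. Since $x_j=\chi_{\{j\}}(x)/\sqrt n$, both errors in (a) are at most $2D\delta\le\Delta$.

For (b), note that the support function of $\Gamma$ is
$$h(u,t)=\max_{0\le r\le1}\left(r\|u\|+r^2t\right).$$
For $\lambda\ge0$, the inequality $h(u,t)>\lambda$ holds exactly in the following cases:

- $t>\lambda$;
- $\|u\|^2>(\lambda-t)^2$;
- $t<0$, $\|u\|^2<4t^2$ and $\|u\|^2+4\lambda t>0$.

Let $q=\sum_{|S|\le d}q_S\chi_S$, where $q_S\in\mathcal R^{N+1}$ and $\sum\|q_S\|^2=1$. The set $\{x\mid h(q(x))>\lambda\}$ is a Boolean combination of five threshold sets. It is thus a disjoint union of at most 32 sets to which (5) applies. Since $0\le h(q(x))\le\sqrt{2D}$, integration over $\lambda$ gives
$$\sum_{|S|\le d}q_S^{\mathrm T}\mathrm E_X[F\chi_S]\le\mathrm E_Xh(q)\le\mathrm E_\Omega h(q)+32\delta\sqrt{2D}\le\mathrm E_\Omega h(q)+\Delta/2.\tag{6}$$

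As $\tilde F$ ranges over all maps $\Omega\to\Gamma$, the vectors $(\mathrm E_\Omega[\tilde F\chi_S])_{|S|\le d}$ form a compact convex set. Its support function at $(q_S)$ is $\mathrm E_\Omega h(q)$. By (6) and separation, some member of this set lies within distance $\Delta/2$ of $(\mathrm E_X[F\chi_S])_{|S|\le d}$.

Take the corresponding $\tilde F$. By Parseval's identity, the terms of $AF-T\tilde F$ of degree at most $d$ have $L^2$ norm at most $\Delta/2$. The remaining terms have norm at most $\sqrt2\rho^{d+1}$. This proves (b). □

**Proof of Theorem 3.1**

Choose $b$ with $k^2-1<b<\rho^{-2}-1$. Take $a$ from Lemma 3.1 and $\beta,X,Y$ from Lemma 3.2. Put
$$\sigma:=\Delta^{1/(a+3)},\qquad\gamma:=\frac{\beta\log(1/\rho)}{2(a+3)}.$$
Consider a formulation as in (ii), normalized by Lemma 2.1. Then $m\sigma\le e^{-\gamma n}$. In what follows, the constants in $\mathcal O(\cdot)$ depend only on $k$, $b$ and $R$.

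For $x\in X$ choose $z(x)\in Q$ with $\pi(z(x))=x$. Define on $\Omega$ the polynomials
$$w:=Az,\qquad t_i:=A\|z\|_i^2,\qquad V_i:=t_i-\|w\|_i^2.$$
For large $n$, Lemma 3.3(b) and Markov's inequality give
$$\Pr\{\|AF-T\tilde F\|>\sigma\}\le4\Delta^2/\sigma^2\le\Delta.\tag{7}$$

*Step 1. Choice of centers.* By (2), $F:=(H_i^{1/2}z,\|z\|_i^2)$ maps $X$ into $\Gamma$. Apply Lemma 3.1 to its model $\tilde F$, and call the resulting set $Z_i$.

The values of $T\tilde F$ lie in $\Gamma$. For $\|c\|\le1$, moving a point $(u,t)\in\Gamma$ by at most $\sigma$ changes $b\|u-c\|^2+\|u\|^2-t$ by at most $(5b+4)\sigma$. By (7), therefore,
$$b\|H_i^{1/2}w(y)-c\|^2\le V_i(y)+(5b+5)\sigma\quad\text{for some }c\in Z_i\tag{8}$$
holds outside a set of measure $\sigma+\Delta$. The set where (8) fails is an intersection of $|Z_i|\le L$ threshold sets.

The models $\Lambda_{i,c}$ are available only for centers in $Q$. For each $c\in Z_i$ and each integer $j$ with $0\le j\le1/\sigma$, choose a point $c'\in Q$ minimizing $\|H_i^{1/2}c'-j\sigma c\|$. These points form a set $Z_i'$ with at most $2\sigma^{-a-1}$ elements.

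*Step 2. Transfer of the linear inequalities.* Let $c'\in Z_i'$. By (2), the function
$$f(x):=-\Lambda_{i,c'}(z(x),\|z(x)\|_i^2)/k$$
takes values in $[0,1]$. Applying (7) to $F=(0,f)$ shows that $Af\ge-\sigma$ outside a set of measure $\Delta$. Since $\Lambda_{i,c'}$ is affine,
$$-kAf=\Lambda_{i,c'}(w,t_i)+\Lambda_{i,c'}(0,0)(A1-1).$$
Using (2) and Lemma 3.3(a), we conclude that
$$\Lambda_{i,c'}(w(y),t_i(y))\le2k\sigma\tag{9}$$
holds outside a threshold set of measure at most $\Delta$.

By (5), the fraction of points of $Y$ at which some instance of (8) or (9) fails is at most
$$m\left[\sigma+(1+2\sigma^{-a-1})(\Delta+\delta)\right]\le m(\sigma+6\sigma^2)<1.$$
Fix a $y\in Y$ at which all of them hold. From now on we omit the argument $y$.

*Step 3. Feasibility.* Let $s$ be the largest number in $[0,1]$ with $sw\in Q$. We claim that
$$1-s=\mathcal O(m\sigma).\tag{10}$$
If $s<1$, then $g_i(sw)=0$ for some $i$. Take $c$ from (8), put $j:=\lfloor s/\sigma\rfloor$, and let $c'\in Z_i'$ be the corresponding point.

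The vector $H_i^{1/2}c'$ is the projection of $j\sigma c$ on the convex set $H_i^{1/2}Q$, and this set contains $sH_i^{1/2}w$. Hence
$$\|sw-c'\|_i\le\|sH_i^{1/2}w-j\sigma c\|\le s\|H_i^{1/2}w-c\|+\sigma.$$
Because $k^2-1<b$, it follows from (8) that
$$(k^2-1)\|sw-c'\|_i^2\le bs^2\|H_i^{1/2}w-c\|^2+\mathcal O(\sigma^2)\le s^2V_i+\mathcal O(\sigma).$$
Both $sw$ and $c'$ lie in $Q$, so (1) gives
$$0=g_i(sw)\le\Lambda_{i,c'}(sw,s^2\|w\|_i^2)+\frac{s^2V_i}{2k}+\mathcal O(\sigma)=\Lambda_{i,c'}(sw,s^2t_i)+\mathcal O(\sigma).$$

By (8), $t_i\ge V_i\ge-\mathcal O(\sigma)$, and so $s^2t_i\le st_i+\mathcal O(\sigma)$. Moreover, $\Lambda_{i,c'}(0,0)\le g_i(0)$ by (1). Together with (9), this gives
$$0\le s\Lambda_{i,c'}(w,t_i)+(1-s)\Lambda_{i,c'}(0,0)+\mathcal O(\sigma)\le-\frac{1-s}{8km}+\mathcal O(\sigma),$$
which proves (10).

*Step 4. Projection.* We have $\|p\|=\|\pi(0)\|\le R$ and $Pz(x)=x-p$. Therefore $\pi(w)=A\,\mathrm{id}-(A1-1)p$, which by Lemma 3.3(a) lies within $(1+R)\Delta$ of $\rho y$. By (10), the point
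$$\pi(sw)=s\pi(w)+(1-s)p$$
of $\pi(Q)$ lies within $\mathcal O(m\sigma)=\mathcal O(e^{-\gamma n})$ of $\rho y$. For large $n$ this is less than $1/n$. □

## 4 Lower Bound on the Number of Constraints

We now deform the unit ball, stretching it along the vectors of $X$ and compressing it along those of $Y$. Since the two families are almost orthogonal, a Hessian ratio of about $\kappa$ is enough to do both by the factor $\sqrt\kappa$.

Fix $K>1$ and a smooth function $\eta:\mathcal R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For a small $\omega>0$ put
$$J:=\lceil2e^{2/\omega}\rceil,\qquad\theta:=\omega/(2J).$$
Let $X$ and $Y$ satisfy Theorem 3.1(i) with this $\theta$. For $v\in X\cup Y$ define
$$\eta_v(x):=\eta\left(\omega\log\frac{(v^{\mathrm T}x)^2}{1+\|x\|^2}\right),$$
with $\eta_v(x)=0$ if $v^{\mathrm T}x=0$. For $1\le\kappa\le K$ let
$$G_\kappa(x):=\|x\|^2+\sum_{v\in X\cup Y}a_v\eta_v(x)(v^{\mathrm T}x)^2,\qquad a_v:=\begin{cases}1/\kappa-1,&v\in X,\\\kappa-1,&v\in Y,\end{cases}$$
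and put $C_\kappa:=\{x\mid G_\kappa(x)\le1\}$. The function $G_\kappa$ is even and infinitely differentiable.

**Lemma 4.1. Properties of the Bodies.** Let $\omega$ be small enough in terms of $K$. The following statements hold, with constants that depend only on $K$ and the fixed function $\eta$.

(a) $G_\kappa$ is strongly convex and $(\kappa+\mathcal O(\omega))$-harmonically convex on $\mathcal R^n$.

(b) $\sqrt\kappa X\subseteq C_\kappa$. Every $x\in C_\kappa$ satisfies $\|x\|\le2\sqrt\kappa$, and $y^{\mathrm T}x\le1/\sqrt\kappa$ for all $y\in Y$.

(c) If $1\le\kappa'\le\kappa$, then a dilate of $C_{\kappa'}$ approximates $C_\kappa$ within the factor $\kappa/\kappa'+\mathcal O(\omega)$.

**Proof.** Call $v$ *active* at $x$ if $(v^{\mathrm T}x)^2\ge e^{-2/\omega}(1+\|x\|^2)$. If $v$ is not active, then $\eta_v$ vanishes near $x$.

Any family of at most $2J$ vectors from $X\cup Y$ has a Gram matrix within $\omega$ of the identity. For such a family,
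$$\sum_v(v^{\mathrm T}h)^2\le2\|h\|^2\quad\text{for all }h.\tag{11}$$
If $J$ vectors were active at $x$, they would violate (11) with $h=x$. So fewer than $J$ are active.

For an active $v$ and a direction $h$, put
$$r_v:=\frac{|v^{\mathrm T}h|}{|v^{\mathrm T}x|}+\frac{\|h\|}{\sqrt{1+\|x\|^2}}.$$
The first two derivatives of $\eta_v$ along $h$ are $\mathcal O(\omega r_v)$ and $\mathcal O(\omega r_v^2)$. The second derivative of $\eta_v(x)(v^{\mathrm T}x)^2$ along $h$ is therefore
$$2\eta_v(x)(v^{\mathrm T}h)^2+\mathcal O(\omega)(v^{\mathrm T}x)^2r_v^2.$$
By (11), the sum of $(v^{\mathrm T}x)^2r_v^2$ over the active vectors is at most $8\|h\|^2$. Hence, in operator norm,
$$\tfrac12\nabla^2G_\kappa(x)=I+\sum_va_v\eta_v(x)vv^{\mathrm T}+\mathcal O(\omega).\tag{12}$$

Fix two points $x$ and $x'$, and form the matrix whose columns are the vectors active at one of them. By polar decomposition, it lies within $\omega$ of a matrix with orthonormal columns $e_v$. Put
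$$B_\kappa(x):=I+\sum_va_v\eta_v(x)e_ve_v^{\mathrm T},$$
and define $B_\kappa(x')$ with the same vectors $e_v$. The eigenvalue belonging to $e_v$ is $(1-\eta_v)+\eta_v\kappa^{\pm1}$. It lies in $[1,\kappa]$ for $v\in Y$ and in $[1/\kappa,1]$ for $v\in X$. All other eigenvalues equal one. Thus
$$I/\kappa\preceq B_\kappa(x)\preceq\kappa B_\kappa(x'),\qquad\frac{\kappa'}\kappa B_{\kappa'}(x)\preceq B_\kappa(x)\preceq\frac\kappa{\kappa'}B_{\kappa'}(x).\tag{13}$$
By (12), $\frac12\nabla^2G_\kappa=B_\kappa+\mathcal O(\omega)$ at both points, and (a) follows. The definition of $G_\kappa$ gives in the same way
$$G_\kappa(x)=(1+\mathcal O(\omega))\,x^{\mathrm T}B_\kappa(x)x,\tag{14}$$
which implies the norm bound in (b).

Let $v\in X\cup Y$ and $K^{-1/2}\le t\le K^{1/2}$. Near $tv$ we have $\eta_v=1$, and no other vector is active because $\theta^2<e^{-2/\omega}$. So $G_\kappa(x)=\|x\|^2+a_v(v^{\mathrm T}x)^2$ near that point. For $v\in X$ this gives $G_\kappa(\sqrt\kappa v)=1$. For $v\in Y$ it shows that $v/\sqrt\kappa$ is a boundary point of $C_\kappa$ with outer normal $v$. This completes the proof of (b).

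For $h=x$ we have $r_v\le2$, so $x^{\mathrm T}\nabla G_{\kappa'}(x)=(2+\mathcal O(\omega))G_{\kappa'}(x)$. If $G_\kappa(x)=1$, then (13) and (14) give
$$|\log G_{\kappa'}(x)|\le\log(\kappa/\kappa')+\mathcal O(\omega).$$
The ray through $x$ therefore meets the boundary of $C_{\kappa'}$ at a point $tx$ with $|\log t|\le\frac12\log(\kappa/\kappa')+\mathcal O(\omega)$. This proves (c). □

We can now state the main result.

**Theorem 4.1. Cost of Lowering the Harmonic Constant.** Let $1\le k<K$ and $0<\epsilon\le K/k-1$. There is a $\gamma>0$ such that, for all large $n$, there is a centrally symmetric convex body $C=\{x\in\mathcal R^n\mid g(x)\le0\}$ with the following properties.

(i) The function $g$ is infinitely differentiable and $K$-harmonically convex on $\mathcal R^n$.

(ii) Every $k$-harmonic formulation that approximates $C$ within the factor $K/k-\epsilon$ has size greater than $e^{\gamma n}$.

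(iii) Some $k$-harmonic formulation of size one, without additional variables, approximates $C$ within the factor $K/k+\epsilon$.

**Proof.** Choose $\kappa\in(k,K)$, $\rho\in(0,1/k)$ and $\kappa'\in[1,k]$, with $\kappa'<k$ unless $k=1$, such that
$$\kappa\rho>K/k-\epsilon,\qquad\kappa/\kappa'<K/k+\epsilon.$$
Choose $\omega$ so small that Lemma 4.1 makes $G_\kappa$ a $K$-harmonically convex function, makes $G_{\kappa'}$ a $k$-harmonically convex function, and gives a factor below $K/k+\epsilon$ in part (c). For $k=1$ we use here that $G_1(x)=\|x\|^2$.

Take $\gamma$, $X$ and $Y$ from Theorem 3.1, with the corresponding $\theta$ and with $R=2K$. Put $g:=G_\kappa-1$. Then (i) and (iii) hold.

Let $\alpha:=K/k-\epsilon$, and suppose that a formulation of size at most $e^{\gamma n}$ satisfies $C\subseteq\pi(Q)\subseteq\alpha C$. By Lemma 4.1(b), the set $\pi(Q)/\sqrt\kappa$ contains $X$ and lies in the ball of radius $2K$. Its points satisfy $y^{\mathrm T}x\le\alpha/\kappa$ for all $y\in Y$. Theorem 3.1, applied to the map $\pi/\sqrt\kappa$, now gives $\alpha/\kappa\ge\rho-1/n$. For large $n$ this contradicts $\kappa\rho>\alpha$. □

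**Remark 4.1** Exponential growth in $n$ is the correct order for every fixed factor greater than one. By the usual net argument, every symmetric convex body is approximated within such a factor by a polytope with $e^{\mathcal O(n)}$ facets.

**Remark 4.2** For $k=1$ the theorem identifies the worst case among all bodies given by one $K$-harmonically convex constraint. Place the minimum of the constraint function at the origin, with value $-1$, and let $H$ be the Hessian there. The body lies between the ellipsoids $x^{\mathrm T}Hx\le2/K$ and $x^{\mathrm T}Hx\le2K$. So one quadratic constraint always attains the factor $K$. By Theorem 4.1, the factor $K-\epsilon$ may require exponentially many convex quadratic constraints, however many variables they contain.

**Remark 4.3** Part (ii) requires harmonic convexity of the competing constraints only on their common feasible set, as in Ref. 3. The constraints in (i) and (iii) are harmonically convex on the whole space.

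## 5 Convex Polynomials

We turn to constraints that have no finite harmonic constant. For some of them, additional variables help.

**Example 5.1** The function $\sum_jx_j^4-1$ is not harmonically convex on its feasible set, because its Hessian vanishes at the origin. This set is the projection of
$$\left\{(x,u)\ \middle|\ x_j^2-u_j\le0\ (j=1,\cdots,n),\ \ \|u\|^2-1\le0\right\}.$$
It thus has an exact $1$-harmonic formulation of size $n+1$.

The same inequality, imposed on the eigenvalues of a symmetric $2\times2$ matrix $U$, reads $\operatorname{tr}U^4\le1$. Its left side is the fourth power of the Schatten 4-norm, and hence a convex quartic polynomial in three variables.

**Theorem 5.1** The set $C$ of symmetric $2\times2$ matrices with $\operatorname{tr}U^4\le1$ has no exact $k$-harmonic formulation, for any $k$ and any finite size.

**Proof.** Suppose that $\pi(Q)=C$, and use the notation of Lemma 2.1. For $I\subseteq\{1,\cdots,m\}$ put
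$$W_I:=\{v\in\mathcal R^N\mid H_iv=0\text{ and }\nabla g_i(z)^{\mathrm T}v=0\text{ for all }i\in I\},$$
where $z\in Q$. This subspace does not depend on $z$. Indeed, $H_iv=0$ implies $\nabla^2g_i(z)v=0$ throughout $Q$, so $\nabla g_i(z)^{\mathrm T}v$ is constant on $Q$.

Let $e\in\mathcal R^2$ be a unit vector, and choose $z_e\in Q$ with $\pi(z_e)=ee^{\mathrm T}$. The affine function $1-e^{\mathrm T}\pi(z)e$ is nonnegative on $Q$ and vanishes at $z_e$. By strict feasibility, there are a set $I=I(e)$ of constraints active at $z_e$ and multipliers $\lambda_i>0$ such that
$$1-e^{\mathrm T}\pi(z)e=-\sum_{i\in I}\lambda_i\nabla g_i(z_e)^{\mathrm T}(z-z_e)\quad\text{for all }z.\tag{15}$$
In particular,
$$e^{\mathrm T}Ue=0\quad\text{for all }U\in PW_I.\tag{16}$$
For $z\in Q$ and $i\in I$, inequality (1) gives
$$-\nabla g_i(z_e)^{\mathrm T}(z-z_e)\ge\|z-z_e\|_i^2/(2k).\tag{17}$$

Let $e_\perp$ be a unit vector orthogonal to $e$. For $0<s<1$ choose $z_s\in Q$ with
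$$\pi(z_s)=(1-s^4)^{1/4}ee^{\mathrm T}+s\,e_\perp e_\perp^{\mathrm T}.$$
At $z_s$ the left side of (15) is $\mathcal O(s^4)$. By (17), for every $i\in I$,
$$\nabla g_i(z_e)^{\mathrm T}(z_s-z_e)=\mathcal O(s^4),\qquad H_i(z_s-z_e)=\mathcal O(s^2).$$
Hence $z_s-z_e$ lies within $\mathcal O(s^2)$ of $W_I$. Applying $P$, dividing by $s$ and letting $s\to0$, we find that $e_\perp e_\perp^{\mathrm T}\in PW_I$.

There are only finitely many sets $I$, so $I(e)=I(f)$ for two unit vectors $e$ and $f$ that are not parallel. Applying (16) to $f$ gives $(f^{\mathrm T}e_\perp)^2=0$, a contradiction. □

**Remark 5.1** Degree four is the smallest possible, since a convex polynomial of degree at most three is quadratic. The obstruction is specific to the formulations of Definition 2.2. The eigenvalues of $U$ have the form $t\pm r$, where $t$ is linear in $U$ and $r$ is the Euclidean norm of a linear function of $U$. Since $(t+r)^4+(t-r)^4$ increases with $r\ge0$, one second-order cone constraint together with Example 5.1 describes $C$ exactly.

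## 6 Conclusions

The parameters $m$ and $k$ in the iteration bound of Sturm and Zhang (Ref. 3) cannot in general be traded against each other. The passage from quadratic to linear constraints (Ref. 5) has no analogue between two harmonic constants $K>k\ge1$. Any fixed decrease of the constant can raise the number of constraints from one to $e^{\Omega(n)}$, even if a fixed approximation factor below $K/k$ is accepted. For the quartic of Theorem 5.1, no finite number of constraints gives an exact formulation.

These statements concern descriptions of the feasible set that serve all objectives at once. They are not lower bounds on the cost of solving (CP).

Several questions remain. The bodies of Theorem 4.1 are random, and we know no explicit family with the same property. We have not tried to optimize the dependence of $\gamma$ on $k$, $K$ and $\epsilon$. Finally, for $1<k<K$ we have shown that the factor $K/k+\epsilon$ is attainable only for our bodies. We do not know whether it is attainable with few constraints for every body defined by one $K$-harmonically convex constraint.
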